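# Learning an Anti-jamming Strategy Without Learning the Jammer: Optimal Regret via Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer with a digital radio frequency memory (DRFM) reacts to the last $k$ pulses of a radar. Existing guarantees for tracking the best response to such a jammer grow with the number of histories, which is exponential in $k$. This paper removes that dependence. Against any fixed rule driven by the radar's last $k$ pulses, replaying one hopping pattern and lengthening it pulse by pulse gives universal regret $\tilde O(\sqrt k\,N^{3/4})$ over $N$ rounds, and $O(k\sqrt N)$ if the rule is deterministic. Both rates are optimal up to logarithms for horizons up to exponential in $k$. For unbounded memory fading as $j^{-\alpha}$, the minimax exponent is $\max\{3/4,(2+\alpha)/(2+2\alpha)\}$, and it is attained without knowing $\alpha$. With $L$ frequencies and $M$ subpulses, the number of pulses that a deterministic rule can ever jam is $e^{\Theta(kM/L)}$ up to polynomial factors. In contrast, a jammer that also remembers one of its own coin flips can force linear regret for exponentially many rounds.

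## I. Introduction

Frequency agility lets a radar step away from main-lobe jamming, provided that it can anticipate where the jammer will transmit. A DRFM jammer makes this difficult because it stores intercepted pulses and chooses its frequencies from them by an unknown rule.

Liu, Pu, Li and Luo [1] formulated this competition as online convex optimization. They measured performance by *universal regret*, the excess cost over the best response in each round. Their algorithm OMD-OME keeps one learner for each length-$k$ history and has regret $\tilde O(\sqrt{N|\mathcal H|})$, where $\mathcal H$ is the history space. Even if only radar pulses are counted, $|\mathcal H|=L^{Mk}$. For their waveform ($L=3$, $M=4$) and ten stored pulses, the guarantee says nothing during the first $10^{19}$ rounds.

The same obstacle appears in repeated games. Methods for general bounded-memory opponents model each history separately [2], [3], and the recent local regret bound of [4] is also exponential in the memory length. Polynomial bounds are known when the rule has structure. Examples are simple Boolean formulas or automata of small cover time [5], and functions of action counts [6]. Geometrically fading memory is treated in [7] under structural assumptions. Classical dynamic regret bounds [8] do not help, since the best response may change in every round. This raises a question: *must the radar learn the jammer's rule in order to respond optimally to it?*

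We show that it need not. The radar writes the jammer's memory, so it can return to any history it has produced before. It therefore needs to learn only one good trajectory. The main contributions are as follows.

- **Regret without the history space.** Two algorithms achieve polynomial regret against every radar-driven rule with finite or polynomially fading memory. The second needs no information about the memory (Theorems 1 and 2).
- **Matching lower bounds.** We determine the minimax rates up to logarithms (Theorem 4 and Corollary 1). Average regret $\varepsilon$ takes $\tilde\Theta(k^2/\varepsilon^4)$ rounds, or $\tilde\Theta(k^2/\varepsilon^2)$ for deterministic rules, unless $\varepsilon$ is exponentially small in $k$.
- **The effect of bandwidth.** Against deterministic rules, the number of pulses ever jammed is governed by $(1-1/L)^{-kM}$. This quantity decreases with $L$, whereas $|\mathcal H|$ increases (Theorems 3 and 5).
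- **The limit of the approach.** If the jammer also remembers its own actions, the radar's histories can still be eliminated for deterministic rules, but not for randomized ones (Theorem 6).

Several ingredients have precedents. Recovering a known state without a reset is central to automata inference [9]. Extending a phrase by one symbol is the parsing rule of [10]. Repetition amortizes an opponent's memory in [6], [11], and sparse sampling [12] avoids dependence on the state space by using a simulator. Our lower bound draws on de Bruijn graphs in bounded-recall games [13] and on the sequential nature of random hash chains [14]. To our knowledge, the regret bounds below are new.

Section II gives the model and Section III the replay principle. Section IV presents the algorithms, Section V the lower bounds, and Section VI concludes. Proofs are in the Appendix.

**Notations:** $[N]=\{1,\dots,N\}$, and logarithms are natural. The symbols $c,C,C_1,C_2$ denote positive absolute constants, and $c$ may change from line to line. A tilde hides logarithmic factors. A *word* is a finite sequence of pulses, which are its *letters*.

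## II. System Model

### A. Actions and Costs

Each pulse has $M$ subpulses with frequencies in a set $\mathcal F$ of size $L\ge2$, so $\mathcal A_{\rm R}=\mathcal F^M$. A jammer action $b\in\mathcal A_{\rm J}$ names one frequency, or none, for each subpulse. The cost in [1] is an affine function, with slope in $[0,1]$, of the fraction of jammed subpulses. We therefore use
$$
U[a,b]=\frac1M\sum_{j=1}^M\mathbb 1(a^j=b^j).
$$
In round $n$, the actions $a_n$ and $b_n$ are drawn independently given the past. The radar then observes $b_n$, as in [1].

### B. Jamming Rules

**Definition 1 (Radar-driven rule).** Let $h_n=(\dots,a_{n-2},a_{n-1})$, with a fixed prehistory before round 1. A radar-driven jammer draws $b_n\sim\pi(h_n)$ for a fixed unknown map $\pi$.

**Definition 2 (Memory profile).** Let $1=\omega(0)\ge\omega(1)\ge\dots\ge0$. A rule has profile $\omega$ if $\pi(h)$ and $\pi(h')$ are within total variation distance $\omega(j)$ whenever $h$ and $h'$ share their last $j$ pulses. Put $W(p)=\sum_{j=0}^{p-1}\omega(j)$. A *length-$k$ rule* has profile $\omega(j)=\mathbb 1(j<k)$.

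Nothing else is assumed about $\pi$. Note that $W(p)\ge1$ and that $W(p)/p$ is nonincreasing.

**Definition 3 (Universal regret [1]).** Let $\ell(h,a)=\mathbb E_{b\sim\pi(h)}U[a,b]$ and $r(h,a)=\ell(h,a)-\min_{a'}\ell(h,a')$. Then
$$
\text{U-Regret}_N=\mathbb E\sum_{n=1}^N r(h_n,a_n).
$$

**Remark 1 (Evadable rules).** Call a rule *$\rho$-evadable* if, after every history, at least a fraction $\rho>0$ of all pulses has zero expected cost. Every deterministic rule is $(1-1/L)^M$-evadable. The three jammers simulated in [1] are radar-driven and evadable, given a fixed way of breaking ties.

For evadable rules, universal regret equals the expected total cost. It then also bounds regret against the best complete action sequence, with the jammer's reactions taken into account. For general history-dependent costs, that benchmark requires exponentially many rounds [6].

## III. Replay-based Radar Strategy Design

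Transmitting a word twice puts the jammer in nearly the same condition twice, whatever happened earlier. A response learned at the end of the word can therefore be reused.

**Lemma 1 (Replay).** *Let the histories $h^{(1)},\dots,h^{(m)}$ end with a word $w$ of length $j$, and let $b^{(1)},\dots,b^{(m)}$ be the jammer's replies. Let $\hat a$ minimize $\sum_tU[a,b^{(t)}]$, and put*
$$
\xi=\max_a\Big|\frac1m\sum_{t=1}^m\big(U[a,b^{(t)}]-\ell(h^{(t)},a)\big)\Big|.
$$
*Then $r(h,\hat a)\le2\xi+2\omega(j)$ for every history $h$ ending with $w$.*

Indeed, the empirical mean cost of every action is within $\xi+\omega(j)$ of its cost at $h$.

A word of $p$ successive best responses can thus be repeated at a regret of about $W(p)$ per repetition. Its letters are learned in order, since each one determines the history for the next. With $m$ samples per letter this takes about $mp^2$ rounds, so a horizon $N$ allows accuracy about $p/\sqrt N$. The two errors suggest the rate
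$$
\mathcal R_N(\omega)=\min_{p\in\mathbb N,\ 1\le p\le\sqrt N}\Big\{\frac{N\,W(p)}p+p\sqrt N\Big\}.\tag{1}
$$

## IV. Proposed Algorithms

### A. Known Memory

Fix any pulse $a^\circ$, called the *probe*.

> **Algorithm 1: Replay and Extend (RE).** Input: a number $m$.
>
> For stages $i=1,2,\dots$:
> 1. Make $m$ *passes*, each transmitting $w_1,\dots,w_{i-1},a^\circ$.
> 2. Let $b^{(1)},\dots,b^{(m)}$ be the jammer's actions in the probe rounds.
> 3. Choose $w_i\in\arg\min_a\sum_tU[a,b^{(t)}]$.

The minimization separates over subpulses. RE stores one word and $LM$ counters.

**Theorem 1 (Regret bound for RE).** *Let $\lambda=\log(2L)$ and let $1\le q\le\sqrt N$ be an integer. Against every rule with profile $\omega$, RE with $m=\lceil2N/q^2\rceil$ satisfies*
$$
\text{U-Regret}_N\le\frac{9N\,W(q)}q+q\sqrt{\lambda N}.
$$
*For length-$k$ rules, a suitable $q$ gives $O(\lambda^{1/4}\sqrt k\,N^{3/4})$. For deterministic length-$k$ rules, $m=1$ gives regret at most $(k+1)(\sqrt{2N}+1)$.*

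**Proof sketch.** At most $q$ stages fit in the horizon, and Lemma 1 bounds the regret of each pass. See Appendix A.

In the example of Section I, the fraction of jammed pulses is below 5% after $10^5$ rounds against every deterministic rule.

**Remark 2 (Limited feedback).** Suppose the radar sees only which of its own subpulses were jammed. It can then use each of the $L$ constant-frequency pulses as the probe $m$ times. For $q\le\sqrt{N/L}$ and $m=\lceil2N/(Lq^2)\rceil$, the same proof gives $9NW(q)/q+q\sqrt{L\lambda N}$.

### B. Unknown Memory

Replay also makes the regret observable. In a run of RE, let a *cell* be the set of rounds played so far that share a stage and a position within the pass. Define
$$
\hat R=\sum_{\text{cells }S}\Big(\sum_{n\in S}U[a_n,b_n]-\min_a\sum_{n\in S}U[a,b_n]\Big).
$$

> **Algorithm 2: Adaptive RE.** Input: the horizon $N$. Put $\Lambda=\log(2LMN^4)$.
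>
> For $q=1,2,4,\dots$, start a new run of RE with $m=\lceil2N/q^2\rceil$. Stop it as soon as its $\hat R$ exceeds $12q\sqrt{\Lambda N}$.

**Theorem 2 (Regret bound for adaptive RE).** *For every profile $\omega$ and every rule with that profile, Algorithm 2 satisfies*
$$
\text{U-Regret}_N=O\big(\mathcal R_N(\omega)\log(LMN)\big).
$$

**Proof sketch.** Play is periodic within a stage, so the histories in a cell agree on long suffixes. Hence $\hat R$ tracks the true regret, and doubling stops near the right $q$. See Appendix B.

**Remark 3.** With $M=1$, the proofs of Theorems 1 and 2 apply to any known cost matrix with $L$ rows and entries in $[0,1]$. They therefore cover arbitrary repeated matrix games.

### C. Infinite Horizon

Against evadable rules, the radar can stop being jammed altogether. Draw independent uniform words $v_1,v_2,\dots$ of length $k$, and start with $v_1$. After $v_i$, transmit $v_j$ for the least $j\ne i$ such that the pair $(i,j)$ has not been crossed out. Cross out $(i,j)$ if any pulse of this transmission is jammed.

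**Theorem 3 (Finite total cost).** *Against every $\rho$-evadable length-$k$ rule, the expected number of pulses ever jammed under this strategy is $O\big(k\rho^{-2k}\log^2(2\rho^{-k})\big)$.*

The proof is in Appendix C. In particular, $L\ge kM$ frequencies limit every deterministic rule to $O(k)$ jammed pulses in expectation.

## V. Lower Bounds

### A. Optimality of Replay

**Theorem 4 (Regret lower bound).** *Let $L=2$, $M=1$, $N\ge2$ and $C\log N\le k\le N/8$. For every radar algorithm and every $g\in(0,1]$, some length-$k$ rule with $|\pi(b\mid h)-\frac12|\le g/2$ for both frequencies $b$ forces*
$$
\text{U-Regret}_N\ge c\min\Big\{gN,\ \sqrt{\frac{gk}{\log N}}\;N^{3/4}\Big\}.
$$
*Moreover, some deterministic length-$k$ rule forces regret at least $c\min\{N,\ k\sqrt{N/\log N}\}$.*

**Proof sketch.** The rule is random. At most histories the best response has a large advantage, and at the rest it has a small advantage $\varepsilon$. We show that leaving a trajectory and rejoining it costs order $gk$, however the radar explores. Improving each short stretch of a trajectory requires about $\varepsilon^{-2}$ such departures or arrivals. Long trajectories are therefore expensive to learn, while short ones are expensive to repeat. See Appendix D.

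**Corollary 1 (Minimax regret).** *Let $V_N(\omega)$ be the minimax universal regret over rules with profile $\omega$, and let $k_0=\lceil C\log N\rceil$. For all $L,M,\omega$ and all $N$ above an absolute constant,*
$$
\frac{c\,\omega(k_0-1)}{LM\log N}\,\mathcal R_N(\omega)\le V_N(\omega)\le9\sqrt{\log(2L)}\;\mathcal R_N(\omega).
$$

The proof is in Appendix E. Table I lists the resulting rates. For comparison, truncating a polynomially fading memory and applying the bound of [1] gives only order $N/\log^\alpha N$.

**Table I.** Minimax universal regret for fixed $L$ and $M$, up to logarithms.

| Class of radar-driven rules | Rate |
|---|---|
| Length $k\ge C\log N$ | $\min\{N,\sqrt k\,N^{3/4}\}$ |
| Deterministic, length $k\ge C\log N$ ($L=2$, $M=1$) | $\min\{N,k\sqrt N\}$ |
| $\omega(j)=(j+1)^{-\alpha}$, $\alpha\ge1$ | $N^{3/4}$ |
| $\omega(j)=(j+1)^{-\alpha}$, $0<\alpha<1$ | $N^{(2+\alpha)/(2+2\alpha)}$ |

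### B. The Effect of Bandwidth

The exponent in Theorem 3 is correct up to a constant factor.

**Theorem 5.** *Let $k\ge120$ and $\rho=(1-1/L)^M$. For every radar algorithm, some deterministic length-$k$ rule jams at least $\rho^{-k/100}/(4\sqrt{kL})-1$ pulses in expectation.*

The proof is in Appendix F.

### C. Jammers That Remember Their Own Actions

The general model of [1] lets the rule read the jammer's own past actions too. Suppose it reads the last $k$ radar pulses and the last $k'\le k$ jammer actions. Regret is defined as before, with this enlarged history.

**Theorem 6.**

*(i) Against deterministic rules, regret at most $(k+1)\big(\sqrt{2|\mathcal A_{\rm J}|^{k'}N}+1\big)$ is achievable.*

*(ii) Let $k'=1$, $L=2$, $M=3$ and $N\le e^{k/8}/2$. For every radar algorithm, some randomized rule forces regret at least $(N-k-1)/24$.*

**Proof sketch.** For (i), the radar keeps one word for each string of jammer actions. For (ii), the jammer makes the radar copy fresh coin flips into its own pulses, which prevents replay. See Appendix G.

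## VI. Conclusion

The number of histories does not determine how soon a radar can respond well to a DRFM jammer. What matters is whether the radar can reproduce the contents of the jammer's memory. When it can, replay works against any rule, and (1) is the minimax rate for long or polynomially fading memory.

The results assume a fixed rule. They leave open the logarithmic factors, the dependence of the regret on $L$ and $M$, and the constant in the exponent of Theorems 3 and 5. Theorem 4 also does not cover $N>e^{k/C}$, where the bound of [1] eventually becomes the smaller one.

## Appendix

We use the Azuma–Hoeffding inequality in the following form. Let $Z$ be a sum of $m$ martingale differences, each conditionally confined to an interval of length one. Then $\Pr(Z\ge s)\le e^{-2s^2/m}$, and the expected maximum of $K$ such sums is at most $\sqrt{m\log K/2}$.

### A. Proof of Theorem 1

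Completing $q$ stages takes $mq(q+1)/2\ge N$ rounds, so at most $q$ stages begin. Since $m\le3N/q^2$, there are at most $3N/q$ passes.

Let $\xi_i$ be the error in Lemma 1 at stage $i$. Every later use of $w_i$ has regret at most $2\xi_i+2\omega(i-1)$. In one pass, the $\omega$ terms and the probe contribute at most $2W(q)+1\le3W(q)$. Thus, on every sample path,
$$
\sum_n r(h_n,a_n)\le\frac{9NW(q)}q+2\sum_{n\text{ not a probe}}\xi_{i(n)},\tag{2}
$$
where $i(n)$ is the position of round $n$ in its pass.

The schedule is deterministic. Applying the maximal inequality to the $L$ frequencies and two signs in each subpulse gives $\mathbb E\xi_i\le\sqrt{\lambda/(2m)}$. The last term of (2) therefore has expectation at most $N\sqrt{2\lambda/m}\le q\sqrt{\lambda N}$.

For length-$k$ rules, use $W\le k$ and $q=\lceil\sqrt k\,(N/\lambda)^{1/4}\rceil$. If $q>\sqrt N$ or $\lambda>N$, the trivial bound $N$ suffices.

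For deterministic rules, $\xi_i=0$. Only the probe and the first $k$ positions of a pass can incur regret. With $m=1$, at most $\sqrt{2N}+1$ passes begin. ∎

### B. Proof of Theorem 2

Write $\mathcal R=\mathcal R_N(\omega)$ and let $p$ attain the minimum in (1). Since $\hat R\le N$, a stopped run has $12q<\sqrt N$. Every run therefore has $q\le\sqrt N$.

**(Concentration)** There are at most $N^3$ arithmetic progressions $S\subseteq[N]$. Take a union bound over progressions, subpulses and frequencies. With probability at least $1-1/N$,
$$
\Big|\sum_{n\in S}\big(U[a,b_n]-\ell(h_n,a)\big)\Big|\le\sqrt{\Lambda|S|/2}\qquad\text{for all }S\text{ and }a.
$$
Assume this event. Its complement contributes at most 1 to the expected regret. Every cell is such a progression.

Fix a run and a time within it. Let $R$ be the sum of $r(h_n,a_n)$ over the run so far. By (2),
$$
R\le9NW(q)/q+q\sqrt{\Lambda N}.\tag{3}
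$$

**(Comparing $\hat R$ with $R$)** Define $\bar R$ like $\hat R$, with $\ell(h_n,\cdot)$ in place of $U[\cdot,b_n]$. The radar's action is constant on each cell, and there are at most $q^2$ cells. Cauchy–Schwarz gives $|\hat R-\bar R|\le2q\sqrt{\Lambda N}$. Clearly $\bar R\le R$.

For the other direction, let $a_S$ be a best response in the last round of cell $S$. Suppose $n\in S$ is preceded by $s$ rounds of its stage. By periodicity, $h_n$ shares its last $s$ pulses with the last history of $S$, so $r(h_n,a_S)\le2\omega(s)$. A stage has at most $mq$ rounds, and $mq\ge\sqrt N\ge p$. Hence
$$
R-\bar R\le\sum_S\sum_{n\in S}r(h_n,a_S)\le2qW(mq)\le2mq^2\,\frac{W(p)}p\le6\mathcal R.
$$
Since $\hat R$ increases by at most 1 per round, every run satisfies
$$
R\le14q\sqrt{\Lambda N}+6\mathcal R+1.\tag{4}
$$

**(Final bound)** If $q\ge\mathcal R/\sqrt N$, then $q\ge p$ and $NW(q)/q\le\mathcal R\le q\sqrt N$. By (3), $\hat R\le12q\sqrt{\Lambda N}$ throughout, so this run is never stopped. The values of $q$ that are used therefore sum to at most $4\mathcal R/\sqrt N$. There are $O(\log(2N))$ runs, and summing (4) proves the theorem. ∎

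### C. Proof of Theorem 3

Call $(i,j)$ *clean* if transmitting $v_j$ after $v_i$ has zero expected cost. Almost surely, clean pairs are never crossed out. Given $v_i$, the pairs $(i,j)$ with $j\ne i$ are clean independently, each with probability at least $\beta=\rho^k$.

Let $T$ be the least $t\ge2$ such that every $i\le t$ has a clean pair $(i,j)$ with $j\le t$ and $j\ne i$. Then $\Pr(T>t)\le te^{-\beta(t-1)}$, which gives $\mathbb ET^2=O(\beta^{-2}\log^2(2/\beta))$.

The radar never uses an index above $T$. Apart from the initial transmission, every jammed word crosses out a new pair. At most $T^2$ transmitted words, and hence at most $kT^2$ pulses, are jammed. ∎

### D. Proof of Theorem 4

By ignoring the oldest few pulses, assume $k=13u$. Taking $C$ large makes $N$ and $u/\log N$ exceed any prescribed constant. We use a random rule, so we may fix the radar's random seed. Identify $\mathcal F$ with $\{0,1\}$.

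Fix $0<\varepsilon\le g\le1$ and put $m=\lceil1/(100\varepsilon^2\log N)\rceil$. We prove that, with probability at least $1/2$,
$$
\sum_nr(h_n,a_n)\ge c\min\big\{\varepsilon N,\ gk\sqrt{Nm/\log N}\big\}.\tag{5}
$$
The choice $\varepsilon=\min\{g,\sqrt{gk/\log N}\,N^{-1/4}\}$ makes the second term in the minimum at least $\varepsilon N/10$, which gives the first claim. The choice $\varepsilon=g=1$ makes the rule deterministic and gives the second.

**(The graph)** A *context* is a word of length $k$. Let $x_n$ consist of the last $k$ pulses of $h_n$. Play is a walk on the de Bruijn graph. Its edge $(x,a)$ has tail $x$, and leads to the context obtained by appending $a$ and deleting the first letter. A directed walk of a given length at most $k$ is determined by its two ends.

A word has *period* $d$ if its letters at distance $d$ agree. We use three further definitions.

- A context is *locked* if its last $9u$ letters have a period at most $3u$. Its *continuation* is the letter that extends their least period.
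- A context is *tainted* if some $10u$ consecutive letters of it have a period at most $3u$.
- A *circuit with source $x$* is either a simple directed cycle through $x$, or two distinct, internally disjoint directed paths from $x$ to another vertex.

**Lemma 2.** *The following hold over any alphabet.*

*(a) If a locked context is followed within $3u$ steps of a directed walk by a locked context, then the letter played at the first is its continuation.*

*(b) If $n>k$ and $x_n$ is tainted, then at least $u$ of the preceding $k$ rounds played the continuation of a locked context.*

*(c) The source of a circuit with at most $3u$ edges is tainted.*

*Proof.* We use the standard overlap argument for periods (cf. [15]). Let $z_t$ be played at a locked context whose last $9u$ letters have least period $d$. If $z_{t-6u},\dots,z_t$ has a period $d'\le3u$, then
$$
z_t=z_{t-d'}=z_{t-d'-d}=z_{t-d},
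$$
so $z_t$ is the continuation. In (a), this word lies within the last $9u$ letters of the second context. In (b), apply the observation to each of the last $u$ letters of the periodic stretch.

For (c), a directed cycle of length $d$ gives its source period $d$. Two distinct paths with the same ends have lengths $d_1<d_2\le3u$. Comparing their common end shows that the last $k-d_1\ge10u$ letters of the source have period $d_2-d_1$. ∎

**(The random rule)** Each context $x$ has a *target* $s(x)\in\{0,1\}$ and a type, *hard* or *soft*. The jammer plays the target with probability $(1+g)/2$ at hard contexts and $(1+\varepsilon)/2$ at soft contexts.

A locked context is hard, and its target is its continuation. Every other context is soft with probability $1/8$ and has a uniform target. All these choices are independent.

Call the edge $(x,s(x))$ a *hit*. A hard hit has regret $g$, a soft hit has regret $\varepsilon$, and all other edges have regret zero.

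Let $\mathcal G_n$ record the play before round $n$ together with the types and targets of $x_1,\dots,x_n$. Given $\mathcal G_n$, all other unlocked contexts still have independent types and targets with the original distribution.

**Lemma 3.** *With probability at least $7/8$, every circuit with more than $3u$ edges and with all vertices among $x_1,\dots,x_N$ contains more than $u/100$ hard hits.*

*Proof.* Define a *bridge at time $n$* to be a simple path, traversing edges in either direction, with these properties:

- It changes direction at most twice.
- Its two ends belong to $\{x_1,\dots,x_n\}$.
- It has $t$ interior vertices, with $u\le t<2u$, and none belongs to $\{x_1,\dots,x_n\}$.

Every circuit in the statement contains a bridge. Take the last time at which it has $u$ consecutive unvisited vertices, and a maximal unvisited arc containing them. One more visit leaves no $u$ consecutive unvisited vertices, so the arc has at most $2u-1$ vertices. Together with its two visited neighbours, it is a bridge.

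Next we count bridges. There are $O(N^3u^3)$ choices of the time, the ends, the length and the pattern of directions. The longest directed stretch has at least $(t+1)/3$ edges. Choose the remaining edges starting from the two ends of the bridge, with two choices each. The longest stretch is then determined by its ends. So there are at most $2^{2(t+1)/3}$ paths for each choice.

Fix a bridge and condition on $\mathcal G_n$. Apart from at most two turning points, each interior vertex is the tail of exactly one bridge edge. At unlocked tails, these edges are hard hits independently with probability $7/16$. By Lemma 2(a), all but at most one of the locked tails in each directed stretch give hard hits.

The number $X$ of hard hits thus stochastically dominates $\mathrm{Bin}(t-5,7/16)$. Markov's inequality for $28^{-X}$ gives
$$
\Pr(X\le u/100\mid\mathcal G_n)\le28^{t/100}(37/64)^{t-5}.
$$
Since $2^{2/3}\cdot28^{1/100}\cdot37/64<0.95$, the union bound is $O(N^3u^3\,0.95^u)\le1/8$. ∎

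**Lemma 4.** *With probability at least $3/4$, the following holds for every interval of $t$ rounds. If its contexts are distinct and each was visited fewer than $m$ times before the interval, then it contains at least $t/1600-C_1\log N$ hits.*

*Proof.* **Step 1: many rounds are soft or are hard hits.** Call an edge *safe* if its tail is hard and it is not a hit. Consider an interval with distinct contexts, and let $\nu$ be the first time that any of them was visited. Its edges form a directed walk with $t$ distinct tails. One tail is $x_\nu$, and the others are unvisited at time $\nu$.

Given $\mathcal G_\nu$, there are at most $t2^t$ such walks. In each, the number $Y$ of safe edges with unvisited unlocked tails is dominated by $\mathrm{Bin}(t,7/16)$. Markov's inequality for $18^{Y-t}$ gives
$$
2^t\Pr(Y\ge0.99t\mid\mathcal G_\nu)\le\big(2\cdot18^{1/100}\cdot15/32\big)^t\le0.97^t.
$$
By Lemma 2(a), at most $t/(3u)+1$ safe edges have locked tails. Take a union bound over $\nu$ and over all $t$ above a large multiple of $\log N$. With probability at least $7/8$, every interval with distinct contexts has at least $t/200-O(\log N)$ edges that are not safe. For shorter intervals this statement is vacuous.

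**Step 2: fewer than $m$ samples reveal little.** Suppose a soft context has produced $j<m$ outputs, and let $D$ be the number of ones minus the number of zeros. If $j=0$, its target is uniform. Otherwise $1\le j\le1/(100\varepsilon^2\log N)$, so $\varepsilon\le1/2$. The posterior log-odds of its target then have magnitude
$$
|D|\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon|D|.
$$

Index contexts in order of discovery. With probability at least $1-2N^{-2}$, Hoeffding's inequality gives $|D|\le\varepsilon j+\sqrt{8j\log N}$ for all visited soft contexts and all $j$. For $j<m$, the log-odds are then at most $0.03+3\sqrt{0.08}<\log3$ in magnitude. The posterior probability of each target lies in $[1/4,3/4]$.

**Step 3: uncertain targets cause hits.** Fix a starting round $n_0$. Call round $n\ge n_0$ *blind* if $x_n$ is soft, it differs from $x_{n_0},\dots,x_{n-1}$, and its earlier outputs give a posterior in $[1/4,3/4]$.

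Condition on all types, all hard targets, the past play, and the targets of $x_{n_0},\dots,x_{n-1}$. This determines $a_n$ and all hits since $n_0$. The likelihood of the observations factorizes over contexts, so the posterior of an unrevealed target depends only on that context's outputs. A blind round is therefore a hit with conditional probability at least $1/4$.

By Azuma–Hoeffding, the probability that $j$ blind rounds occur and the first $j$ contain fewer than $j/8$ hits is at most $e^{-j/32}$. Take a union bound over $n_0$ and $128\log N\le j\le N$. With probability at least $1-N^{-2}$, every interval with $j$ blind rounds has at least $j/8-16\log N$ soft hits.

In an interval as in the lemma, Step 2 makes every soft round blind. Each edge counted in Step 1 is thus a hard hit or is played in a blind round. The claim follows. ∎

**(Cutting the play into chunks)** Assume the events of Lemmas 3 and 4, which hold together with probability at least $1/2$. Let $v=\lfloor u/200\rfloor$. Partition $[N]$ into $Q$ consecutive *chunks*, closing each as soon as it contains $v$ hard hits. Then
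$$
\sum_nr(h_n,a_n)\ge g(Q-1)v.\tag{6}
$$

The *core* of a chunk consists of its rounds after the first $k$. By Lemma 2(b), no core context is tainted. By Lemmas 2(c) and 3, no circuit on visited vertices can have a core context as its source and at most $2v$ hard hits. In particular, the contexts of a core are distinct and form a simple directed path $P$.

We claim that *each chunk meets $P$ in at most one interval of consecutive rounds, during which it follows a subpath of $P$.*

If not, some chunk travels from $x\in P$ to $x'\in P$ without using an edge of $P$ and without meeting $P$ in between. Erase the loops in the interior of this excursion. If $x'$ comes after $x$ on $P$, the excursion and $P$ give two internally disjoint paths from $x$ to $x'$. Otherwise they give a directed cycle through $x$. Either way we obtain a circuit with source $x$ and at most $2v$ hard hits, which is impossible.

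**(Counting hits)** Fix a core path $P$. For each chunk that meets $P$, mark the two ends of the subpath it follows. This gives at most $2Q$ marks, counted with multiplicity.

Scan $P$, and delete the current vertex whenever the number of marks since the last deletion reaches or exceeds $m$. At most $2Q/m$ vertices are deleted. The rest form at most $2Q/m+1$ pieces, each with fewer than $m$ marks.

Take a piece with $t$ vertices, and consider the first chunk that traverses all of it. Such a chunk exists, because the chunk containing the core does so. Any earlier chunk that meets the piece has a mark in it and visits each of its vertices at most once. Each vertex was therefore visited fewer than $m$ times before the first full traversal.

By Lemma 4, the piece contains at least $(t-1)/1600-C_1\log N$ hit edges. Being a hit is a property of an edge, so the core incurs these hits too. Summing over pieces and cores, the total number $H$ of rounds that are hits satisfies
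$$
H\ge\frac{N-Qk}{1600}-C_2\,Q\Big(\frac Qm+1\Big)\log N.
$$

**(Final bound)** If $H\ge N/6400$, the regret is at least $\varepsilon N/6400$. Otherwise at least one of the following holds:
$$
Qk\ge N/4,\qquad Q\ge cN/\log N,\qquad Q\ge c\sqrt{Nm/\log N}.
$$
In each case $Q\ge2$, so (6) gives regret at least $cgkQ$. Since $k\ge\log N$ and $g\ge\varepsilon$, inequality (5) follows. Averaging over the random rule yields a fixed rule with the stated expected regret. ∎

### E. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, first take $L=2$ and $M=1$. Write $\mathcal R=\mathcal R_N(\omega)$ and $\kappa=\omega(k_0-1)$, and assume $\kappa>0$.

We have $2N^{3/4}\le\mathcal R\le2N$. Hence $p=\lfloor\mathcal R/(2\sqrt N)\rfloor$ lies between $\mathcal R/(4\sqrt N)$ and $\sqrt N$. By (1), $NW(p)/p\ge\mathcal R/2$.

Since $\sum_{j\le p}1/j\le\log N$, some $j\le p$ satisfies $j\,\omega(j-1)\ge W(p)/\log N$. Put $k=\max\{j,k_0\}$ and $g=\omega(k-1)\ge\kappa\,\omega(j-1)$. Then
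$$
gN\ge\frac{\kappa\mathcal R}{2\log N},\qquad gk\ge\frac{\kappa\mathcal R^2}{8N^{3/2}\log N}.
$$
The rule in Theorem 4 has profile $\omega$, because it has length $k$ and any two of its distributions are within distance $g$. It forces regret at least $c\kappa\mathcal R/\log N$.

For general $L$ and $M$, the jammer reads the radar's first subpulse as 1 if its frequency is $f_2$, and as 0 otherwise. On that subpulse it jams each of $f_3,\dots,f_L$ with probability $1/(L-1)$. With the remaining probability it applies the binary rule to $\{f_1,f_2\}$. On all other subpulses it jams $f_1$.

This preserves the profile, and playing $f_3,\dots,f_L$ in the first subpulse is never better than playing $f_1$. A binary radar can simulate the interaction. The regret in the larger game is at least $1/(M(L-1))$ times that radar's regret. ∎

### F. Proof of Theorem 5

Let $u=\lfloor k/13\rfloor$ and use contexts in $\mathcal A_{\rm R}^{13u}$. At a locked context the jammer transmits the continuation. Every other context is assigned an independent uniform element of $\mathcal F^M$. Call an edge a hit if its pulse is jammed in at least one subpulse.

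Put $N=\lfloor(2u\rho^{u-1})^{-1/3}\rfloor$. Note that $(u-1)/6\ge k/100$ for $k\ge120$. If $N=0$, the claimed bound is negative, so assume $N\ge1$.

A directed cycle of length at most $3u$ consists of locked contexts, and so contains a hit by Lemma 2(a). A longer directed cycle on visited vertices contains a directed bridge, as in Lemma 3. There are at most $N^3u$ such bridges, since each is determined by its time, ends and length.

A bridge with two locked interior vertices contains a hit. Any other bridge is free of hits with conditional probability at most $\rho^{u-1}$. Thus, with probability at least $1/2$, every directed cycle on visited vertices contains a hit.

Let $H$ count the hits in $N$ rounds, and let $D$ count the distinct unlocked contexts visited. A first visit to an unlocked context is a hit with probability $1-\rho\ge1/L$, so $\mathbb EH\ge\mathbb ED/L$.

On the event above, an interval without hits has distinct contexts, and no two consecutive ones are locked. Its length is therefore at most $2D+1$, which gives $N\le2(H+1)(D+1)$. By the AM–GM inequality,
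$$
H+1+(D+1)/L\ge\sqrt{2N/L}.
$$
Taking expectations gives $\mathbb EH\ge\sqrt{N/(8L)}-1$. Substituting $N\ge\frac12(2u\rho^{u-1})^{-1/3}$ proves the theorem. ∎

### G. Proof of Theorem 6

**(i)** Keep a word $w^s$, initially empty, for each $s\in\mathcal A_{\rm J}^{k'}$. In each pass, transmit $a^\circ$ for $k$ rounds and let $s$ be the last $k'$ jammer actions. Then transmit $w^s$ followed by a probe. Append to $w^s$ a best response to the jammer's action in the probe round.

After the first $k$ rounds of a pass, $s$ determines the jammer's whole memory. Since the rule is deterministic, every pulse of $w^s$ is a best response. A pass therefore has regret at most $k+1$.

The $i$th pass with a given $s$ lasts at least $i$ rounds. If $n_s$ such passes are completed, then $\sum_sn_s^2/2\le N$. Cauchy–Schwarz gives $\sum_sn_s\le\sqrt{2|\mathcal A_{\rm J}|^{k'}N}$, and at most one further pass is incomplete.

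**(ii)** Let $G:\{0,1\}^k\to\{0,1\}$ be a uniformly random function, and put $z_n=(a^2_{n-k},\dots,a^2_{n-1})$. The jammer plays
$$
b_n^1=\text{a fresh fair bit},\qquad b_n^2=b_{n-1}^1,\qquad b_n^3=G(z_n).
$$
Let $K_j$ count collisions on subpulse $j$. The regret equals $\mathbb E[K_2+K_3]/3$.

Fix $n\ge k+2$ and $1\le d<n$. The indicators $\mathbb 1(a^2_{i-d}=b^1_{i-1})$ for $n-k\le i<n$ are independent fair bits. Their sum is below $k/4$ with probability at most $e^{-k/8}$. If $z_n=z_{n-d}$, this sum equals the number $X_n$ of collisions on subpulse 2 in the preceding $k$ rounds. A union bound over $d$ and Markov's inequality give
$$
\Pr(z_n\text{ is new})+\frac4k\,\mathbb EX_n\ge1-Ne^{-k/8}\ge\frac12.
$$

When $z_n$ is new, subpulse 3 collides with probability $1/2$. Also $\sum_nX_n\le kK_2$. Summing over $n$ gives $2\mathbb EK_3+4\mathbb EK_2\ge(N-k-1)/2$. The regret is therefore at least $(N-k-1)/24$ on average over $G$, and hence for some fixed $G$. ∎

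## References

[1] L. Liu, W. Pu, Y. Li, and Z.-Q. Luo, "Learning an opponent-aware anti-jamming strategy via online convex optimization," arXiv:2604.11016, 2026.

[2] R. Powers and Y. Shoham, "Learning against opponents with bounded memory," in *Proc. IJCAI*, 2005.

[3] D. Chakraborty and P. Stone, "Multiagent learning in the presence of memory-bounded agents," *Auton. Agents Multi-Agent Syst.*, 2014.

[4] M. Liu, A. Ozdaglar, T. Yu, and K. Zhang, "Regret minimization with adaptive opponents in repeated games," arXiv:2606.06486, 2026.

[5] Y. Freund, M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, and R. E. Schapire, "Efficient algorithms for learning to play repeated games against computationally bounded adversaries," in *Proc. FOCS*, 1995.

[6] D. Malik, Y. Li, and A. Singh, "Complete policy regret bounds for tallying bandits," in *Proc. COLT*, 2022.

[7] R. Arora, "Minimax-optimal policy regret in partially observable Markov games," arXiv:2606.02363, 2026.

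[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[9] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Inf. Comput.*, 1993.

[10] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, 1978.

[11] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

[12] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, 2002.

[13] E. Lehrer, "Repeated games with stationary bounded recall strategies," *J. Econ. Theory*, 1988.

[14] M. Mahmoody, T. Moran, and S. Vadhan, "Publicly verifiable proofs of sequential work," in *Proc. ITCS*, 2013.

[15] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, 1965.
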